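# The Price of an Unknown Model in Best Arm Identification for Decreasing Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget best arm identification when the expected loss of each arm decreases with its pull count. Takemori, Umeda and Gopalan (2024) showed that a known linear model of the loss curves reduces the budget to about $\sum_i\Delta_i^{-2}$, where the $\Delta_i$ are the gaps. We determine how much of this gain survives when such a model exists but its features are unknown. Suppose the noise is Gaussian, the curves are convex with decrements at most $\tau^{-1-\rho}$ for a known $\rho\in(0,1/2)$, and the hidden model has dimension at most a known constant $d\ge4$ and model complexity at most a sufficiently large constant. For small gaps, we prove that the optimal budget is
$$\sum_i\Delta_i^{-9/(4+\rho)}+\Delta_{\min}^{-1/\rho}$$
up to logarithmic factors. We also treat the sparse power-law model with an unknown support shared by the arms. When the gaps are small and the target is the limiting loss, we determine its optimal budget up to logarithms and powers of the sparsity. This budget is again a sum of two terms, and does not factor into a problem complexity and a model complexity.

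## 1 INTRODUCTION

Suppose that one of $K$ learning algorithms must be chosen after a limited amount of trial training. Each algorithm improves as it is trained, so the early leader need not be the eventual winner. This is best arm identification (BAI) for *decreasing bandits*. The $\tau$-th pull of arm $i$ has expected loss $f_i(\tau)$. After $T$ pulls, the learner must name the arm that minimizes $f_i(\widetilde T)$ for a target pull count $\widetilde T$. We denote the gaps at the target by $\Delta_2\le\dots\le\Delta_K$.

Two settings have been studied. (i) If the curves are only known to be convex, with decrements $O(\tau^{-1-\rho})$, then a budget of order $\sum_i\Delta_i^{-1/\rho}$ is necessary in the worst case (Mussi et al., 2024). (ii) If
$$f_i(\tau)=\sum_l\theta_l(i)\,\tau^{-\rho_l}\tag{1}$$
with known exponents in $[0,1/2)$, then a budget of about $\gamma\sum_i\Delta_i^{-2}$ suffices, where $\gamma$ is a *model complexity* (Takemori et al., 2024).

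The least squares analysis behind (ii) uses one property of (1): within the model, a curve that is small on an initial segment is also small at the target. The algorithm needs more, since it must be given the features. This leaves open whether the existence of a model is enough. The arms share the model, so one might hope to learn it along the way.

**Contributions.** We answer this question for Gaussian noise and convex curves with a known decay exponent $\rho<1/2$. Fix a known bound $d\ge4$ on the dimension of the model and a sufficiently large bound $\gamma$ on its complexity. For small gaps, Theorems 4.4 and 6.1 match up to logarithmic factors and give the middle row below.

| Setting | Budget | Equal gaps, $\rho=1/4$ |
|---|---|---|
| No model (lower bound) | $\sum_i\Delta_i^{-1/\rho}$ | $K\Delta^{-4}$ |
| **Unknown model** | $\sum_i\Delta_i^{-9/(4+\rho)}+\Delta_2^{-1/\rho}$ | $K\Delta^{-36/17}+\Delta^{-4}$ |
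| Known model | $\sum_i\Delta_i^{-2}$ | $K\Delta^{-2}$ |

Thus the guarantee of Takemori et al. cannot be extended to unknown features, and the loss is polynomial however many arms share the model. On the other hand, the model-free cost is paid once rather than once per arm.

We then consider their sparse model, where the features are an unknown subset of a known dictionary (Theorems 5.2 and 6.2). For $s$ shared decaying terms, small gaps and $\widetilde T=\infty$, the optimal budget is
$$\Gamma_{[s]}\sum_i\Delta_i^{-2}+\Gamma_{[2s]}\Delta_2^{-2}$$
up to logarithms and powers of $s$. Here $\Gamma_{[j]}$ is the product of $(1/\rho_l-1)^2$ over the $j$ smallest positive exponents. A guarantee that does not use the sharing of the support must pay $\Gamma_{[2s]}$ for every arm. All proofs are in Appendix A.

## 2 RELATED WORK

The closest papers are Takemori et al. (2024) and Mussi et al. (2024). The former gives upper bounds for the general and sparse versions of (1), and a lower bound for known features. The lower bound of the latter does not require the instances to have bounded model complexity, so it does not apply to our class. Cella et al. (2021) assume a known two-term model. Poiani et al. (2024) study multi-fidelity BAI with known bias bounds. Baby et al. (2026) allow unknown drift, but their observations begin at the target time.

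Using long runs to predict short ones is established practice in hyperparameter tuning (Swersky et al., 2014; Baker et al., 2017). Our algorithm implements this idea with Sequential Halving (SH; Karnin et al., 2013) and barycentric spanners (Awerbuch and Kleinberg, 2008).

The exponent $9/(4+\rho)$ is related to the signal detection rate $n^{-4/9}$ for twice differentiable functions. We take quadratic tests and random-sign priors from that theory (Ingster and Suslina, 2003), and the cloning of Gaussian observations from Nemirovski (2000). Our curves are merely convex, so the classical tests do not apply directly. Lemma 4.2 bridges this gap, using a discrete form of an inequality of Lupaş (1972).

Shared supports are studied in multi-task regression (Lounici et al., 2011). The contrast between $s$ and $2s$ terms has an analogue in super-resolution from one snapshot (Donoho, 1992) and from many (Li et al., 2022). We need no diversity condition on the coefficients of the arms.

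## 3 PRELIMINARIES

### 3.1 Problem Setting

There are $K\ge2$ arms. The $\tau$-th pull of arm $i$ returns $y_{i,\tau}=f_i(\tau)+\varepsilon_{i,\tau}$, where the $\varepsilon_{i,\tau}$ are independent $\mathcal N(0,1)$ variables. The learner makes at most $T$ pulls, of which $T_i$ go to arm $i$, and outputs $\widehat i$.

The target satisfies $T\le\widetilde T\le\infty$, and values at $\infty$ are limits. We put $\mu_i=f_i(\widetilde T)$ and assume that $i^*=\operatorname{argmin}_i\mu_i$ is unique.

### 3.2 Assumptions

The general loss model consists of the following two assumptions. The learner knows $\rho\in(0,1/2)$ and $d$.

**Assumption 3.1 (Shape).** Each $f_i:\mathbb Z_{\ge1}\to[0,1]$ is convex, and $0\le f_i(\tau)-f_i(\tau+1)\le\tau^{-1-\rho}$.

**Assumption 3.2 (Existence of a model).** The space $V=\operatorname{span}(f_1,\dots,f_K)$ has dimension at most $d$. For all $g\in V$ and $d\le n\le T$,
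$$g(\widetilde T)^2\le\frac\gamma n\sum_{\tau=1}^ng(\tau)^2.\tag{2}$$

Assumption 3.1 is that of Mussi et al. (2024), written for losses. Inequality (2) says that least squares over $V$ predicts the target from $n$ pulls with variance at most $\gamma/n$. Takemori et al. (2024) prove this for (1) in their Proposition 4.3(i), and deduce their Theorem 4.4(i) from it. Their guarantee therefore holds under Assumption 3.2 if $V$ is revealed. In our setting it is not.

### 3.3 Problem Complexity

Let $\Delta_2\le\dots\le\Delta_K$ be the sorted values of $\mu_i-\mu_{i^*}$ for $i\ne i^*$. We define
$$H=\sum_{i\ge2}\Delta_i^{-2},\qquad H_*=\sum_{i\ge2}\Delta_i^{-p},\qquad p=\frac9{4+\rho}.$$
Note that $2<p<\min(9/4,\,1/\rho)$.

### 3.4 Notation

We write $[n]=\{1,\dots,n\}$ and $\|g\|_n^2=\sum_{\tau\le n}g(\tau)^2$, dropping the subscript when it is clear. For a vector $a$ indexed by arms, $\|a\|_1=\sum_i|a_i|$ and $f_a=\sum_ia_if_i$. We use the same convention for observations and noise. The coordinate vectors are $e_i$. We put $R=\lceil\log_2K\rceil$ and $L=\lceil\log_2(2KT)\rceil$. The symbol $\lesssim$ hides constants depending only on $\rho,d,\gamma$.

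## 4 GENERAL LOSS MODEL

### 4.1 Proposed Method

The method looks for linear relations between the arms. By (2), a relation that nearly holds on an initial segment nearly holds at the target. It is therefore enough to evaluate $d$ *anchor* arms accurately. Algorithm 1 requires a set $F$ of exempt arms, a statistic $q$ and anchor estimates $\widehat\mu_j$, which are specified in Section 4.2.

**Algorithm 1** SH with anchor arms

Start with $A=[K]$. While $k=|A|\ge2$, run the following phase.

1. Pull each arm of $A$ until it has at least $n=\lfloor T/(2Rk)\rfloor$ pulls.
2. Choose $F\subset A$ with $|F|\le k/4$, and put $B=A\setminus F$.
3. Choose $J\subseteq B$ with $|J|\le d$, and $\lambda_{ij}\in[-1,1]$, to minimize $\max_{i\in B}q\big(e_i-\sum_{j\in J}\lambda_{ij}e_j\big)$.
4. Pull each $j\in J$ until it has at least $N=\lfloor T/(2Rd)\rfloor$ pulls, and compute $\widehat\mu_j$.
5. Replace $A$ by the union of $F$ and the $\lceil k/4\rceil$ arms of $B$ with the smallest scores $\sum_j\lambda_{ij}\widehat\mu_j$.

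Output the remaining arm.

Each phase uses at most $T/R$ pulls and leaves at most $\lceil k/2\rceil$ arms, so the budget is respected.

**Lemma 4.1.** *Consider a phase in which (2) holds for the current $n$, and $|\widehat\mu_j-\mu_j|\le\alpha'$ for all $j\in J$. Suppose there is $q_0$ such that every $a\in\mathbb R^B$ with $\|a\|_1\le d+1$ satisfies*
$$f_a=0\ \Longrightarrow\ q(a)\le q_0\ \Longrightarrow\ \|f_a\|_n\le\alpha.$$
*If $i^*$ is eliminated in this phase, then $\Delta_{\lceil k/4\rceil+1}\le2\big(\alpha\sqrt{\gamma/n}+d\alpha'\big)$.*

### 4.2 Estimators

We must test whether a signed combination of convex curves vanishes. Such curves may have kinks at unknown places. We locate the common kinks from the average of the arms, and exempt the arms whose kinks lie elsewhere.

**Independent copies.** Let $M=3R$. For each observation $y$, draw independent $z_1,\dots,z_M\sim\mathcal N(0,M)$ with average $\bar z$. The variables $y+z_c-\bar z$, $c\in[M]$, are uncorrelated and jointly Gaussian, with the mean of $y$ and variance $M$. Each phase uses only its own three copies $Y,Y',Y''$ of the data, so these are independent of its active set.

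**A common partition.** Put $m=\lceil n^{2(1-2\rho)/9}\rceil$. For a partition of $[n]$ into intervals, let $\Pi$ be the orthogonal projection onto the sequences that are affine on each interval. Let $\bar Y''$ be the average of $Y_i''$ over $A$. We choose a partition with at most $2mL$ intervals that minimizes $\|(1-\Pi)\bar Y''\|_n$.

Let $W$ be spanned by the indicators of the first $2^j$ points and of the last $2^j$ points of each interval $I$, for all $j\ge0$ with $2^j\le|I|$. Let $Q$ be the orthogonal projection onto $(1-\Pi)W$. Both $\Pi$ and $Q$ have rank at most $4mL^2$.

**The statistics.** Let $F$ consist of the $\lfloor k/4\rfloor$ arms with the largest values of $\langle QY_i,QY_i'\rangle$. We put
$$q(a)=\langle\Pi Y_a,\Pi Y_a'\rangle,\qquad\widehat\mu_j=\frac1N\sum_{\tau\le N}Y_j''(\tau).$$

The next lemma shows that a low-dimensional statistic detects whether the partition fits an arm. It also shows that a partition fitting the average fits most arms.

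**Lemma 4.2.** *Let $f_i$, $i\in A$, be $k$ convex sequences spanning a space of dimension at most $d$. For any partition of $[n]$ into intervals, where $n\le T$, put $\phi_i=(1-\Pi)f_i$ and $\bar\phi=k^{-1}\sum_i\phi_i$.*

*(i) We have $\|Qf_i\|^2\le\|\phi_i\|^2\lesssim L\|Qf_i\|^2$.*

*(ii) At most $k/4$ arms satisfy $\|\phi_i\|>4\sqrt d\,\|\bar\phi\|$.*

**Proposition 4.3.** *Suppose Assumptions 3.1 and 3.2 hold, and let $u\ge1$. Consider a phase with $n\ge d$ and $N\ge1$. Given its active set, with probability at least $1-11K^2e^{-u}$, the hypotheses of Lemma 4.1 hold with*
$$\alpha^2\lesssim L^4\big(\sqrt{mu}+u+m/k\big),\qquad\alpha'^2\lesssim N^{-2\rho}+Lu/N.$$

### 4.3 Upper Bounds

**Theorem 4.4.** *There is $C=C(\rho,d,\gamma)$ such that, under Assumptions 3.1 and 3.2, if $T\ge CL^7\Delta_2^{-1/\rho}$, then Algorithm 1 satisfies*
$$P(\widehat i\ne i^*)\le11K^3\exp\Big(-\frac T{CL^7H_*}\Big).$$

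The algorithm is not given $V$, $\gamma$, the gaps or a confidence level. Its minimum budget involves the single term $\Delta_2^{-1/\rho}$, whereas the necessary condition of Mussi et al. (2024) sums such terms over all arms.

## 5 SPARSE LOSS MODEL

### 5.1 The Model Complexity

We now replace Assumptions 3.1 and 3.2 by the sparse form of (1). Let $0<\rho_1<\dots<\rho_D<1/2$ be known. For $S\subseteq[D]$, define
$$V_S=\operatorname{span}\big(1,\ \tau^{-\rho_l}:l\in S\big),\qquad\Gamma_S=\prod_{l\in S}\Big(\frac1{\rho_l}-1\Big)^2.$$
All curves lie in one unknown $V_S$ with $|S|\le s$, where $1\le s\le D/2$ is known. The constant term is not counted in $s$. Among sets of size at most $j$, the largest $\Gamma_S$ is $\Gamma_{[j]}$.

**Proposition 5.1.** *There is $n_0$, depending only on the exponents, such that $g(\widetilde T)^2\le2\Gamma_S\|g\|_n^2/n$ for all $S$, all $g\in V_S$ and all $n_0\le n\le\widetilde T$.*

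### 5.2 Upper Bounds

**Algorithm 2** SH with anchor arms for sparse models

Run Algorithm 1 on the original observations, with $d=s+1$ and $F=\emptyset$. Use $q(a)=\max_{|S'|=s}\|P_{S'}y_a\|_n$, where $P_{S'}$ is the orthogonal projection onto the restriction of $V_{S'}$ to $[n]$. To obtain $\widehat\mu_j$, fit the first $N$ losses of arm $j$ by least squares over $\bigcup_{|S'|=s}V_{S'}$, and evaluate the fit at $\widetilde T$.

**Theorem 5.2.** *Suppose that all curves lie in $V_S$ with $|S|\le s$, and that $T\ge2Rn_0\max(K,s+1)$. For a universal constant $c>0$, Algorithm 2 satisfies*
$$P(\widehat i\ne i^*)\le K^2D^{2s}\exp\bigg(-\frac{cT}{s^2R\,\big(\Gamma_SH+s\,\Gamma_{[2s]}\Delta_2^{-2}\big)}\bigg).$$

Here $H$ is multiplied by the complexity of the true support. No compatibility constant or regularizer appears.

## 6 LOWER BOUNDS

In this section $0<\Delta_2\le\dots\le\Delta_K$ are prescribed numbers, which the learner may know, and $H,H_*$ are computed from them. An instance is *$\Delta$-separated* if its sorted gaps are at least these numbers, term by term. Our upper bounds hold uniformly over such instances. We impose no restriction on the algorithm.

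### 6.1 General Loss Model

**Theorem 6.1.** *For every $\rho\in(0,1/2)$ there are $c,\gamma_0>0$ with the following property. Suppose $\Delta_K\le c$, $\widetilde T\ge T$ and*
$$T\le c\,\big(H_*+\Delta_2^{-1/\rho}\big).$$
*Then every algorithm errs with probability at least $1/4$ on some $\Delta$-separated instance that satisfies Assumptions 3.1 and 3.2 with $d=4$ and $\gamma=\gamma_0$.*

Informally, the exponent arises as follows. By (2), an arm that ends $\Delta$ below a reference curve must already deviate from it by about $\Delta$, but the deviation may oscillate. Having $m$ oscillations near time $n$ is compatible with convexity if $\Delta m^2\lesssim n^{-\rho}$. With random signs, the oscillations are undetectable if $n\Delta^2\lesssim\sqrt m$. Both conditions can be met until $n\approx\Delta^{-9/(4+\rho)}$.

### 6.2 Sparse Loss Model

**Theorem 6.2.** *Let $\widetilde T=\infty$ and $\delta\in(0,1/8]$, and let $\Delta_K$ be sufficiently small in terms of $\delta$ and the exponents. Suppose an algorithm errs with probability at most $\delta$ on all $\Delta$-separated instances with nonnegative coefficients, values in $[0,1]$ and a common support of size at most $s$. Then*
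$$T\ge\frac1{80}\max\big(\Gamma_{[s]}H,\ \Gamma_{[2s]}\Delta_2^{-2}\big)\log\frac1{4\delta}.$$
*If the guarantee also holds when each arm has its own support of size at most $s$, then $T\ge\frac1{80}\Gamma_{[2s]}H\log\frac1{4\delta}$.*

The first bound matches Theorem 5.2 in the worst case over $S$, up to logarithms and powers of $s$. The LASSO analysis of Takemori et al. (2024) treats each arm separately, so guarantees of that kind are subject to the second bound.

For example, the grid $\rho_l=l/(2D+1)$ has $\Gamma_{[j]}=\binom{2D}{j}^2$. For fixed $s$ and small equal gaps, sharing the support reduces the budget from at least order $KD^{4s}\Delta^{-2}$ to $(KD^{2s}+D^{4s})\Delta^{-2}$, up to logarithms.

## 7 CONCLUSION

We determined, up to logarithms and for fixed model parameters, the budget needed when the model of a decreasing bandit is unknown. We did not optimize the dependence on $d$, $\gamma$ and $s$, and Theorem 6.1 does not cover $d\le3$. The algorithms enumerate anchor sets and supports, so their running time is exponential in $d$ or $s$. Efficient versions, adaptation to $\rho$ and $d$, and non-Gaussian noise are left for future work.

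# Appendix

## A PROOFS

We regard all observations and their copies as generated in advance. We use Lemma 1 of Laurent and Massart (2000): if $X\sim\chi^2_\nu$, then each of the events $X-\nu\ge2\sqrt{\nu u}+2u$ and $\nu-X\ge2\sqrt{\nu u}$ has probability at most $e^{-u}$. Consequently, for independent standard Gaussian vectors $Z,Z'\in\mathbb R^\nu$,
$$P\big(\|Z\|^2>2\nu+3u\big)\le e^{-u},\qquad P\big(|\langle Z,Z'\rangle|>2\sqrt{\nu u}+u\big)\le4e^{-u}.\tag{3}$$
The second bound holds because $\langle Z,Z'\rangle$ is half the difference of two $\chi^2_\nu$ variables.

### A.1 GENERAL LOSS MODEL

*Proof of Lemma 4.1.* Among the curves of $B$, choose a basis of their span with the largest absolute determinant. By Cramer's rule, every curve of $B$ has coordinates in $[-1,1]$ in this basis. The minimum in Step 3 is therefore at most $q_0$.

It follows that the chosen coefficients satisfy $\|f_i-\sum_j\lambda_{ij}f_j\|_n\le\alpha$ for all $i\in B$. These differences belong to $V$. By (2), the score of each $i\in B$ is within $\alpha\sqrt{\gamma/n}+d\alpha'$ of $\mu_i$. If $i^*$ is eliminated, then $i^*\in B$, and $\lceil k/4\rceil$ suboptimal arms have scores no larger than that of $i^*$. One of them has gap at least $\Delta_{\lceil k/4\rceil+1}$. □

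*Proof of Lemma 4.2.* (i) Write $f=f_i$ and $\phi=\phi_i$. Since $Qf=Q\phi$, we have $\|Qf\|\le\|\phi\|$. For $w\in W$,
$$\langle\phi,w\rangle=\langle Qf,(1-\Pi)w\rangle\le\|Qf\|\,\|w\|.$$
Hence the projection of $\phi$ onto $W$ has norm at most $\|Qf\|$. The space $W$ is an orthogonal sum over the intervals. It thus suffices to consider one interval, relabeled $[\ell]$, on which this projection has norm $z$, and to prove $\|\phi\|_\ell^2\lesssim Lz^2$.

On this interval, $\phi$ is convex and sums to zero. For each $x$, convexity gives $\phi\ge\phi(x)$ on $[1,x]$ or on $[x,\ell]$. In the first case, take $2^j\le x<2^{j+1}$ and average over the first $2^j$ points to get $\phi(x)\le2^{-j/2}z$. The second case is symmetric. Therefore
$$\phi_+(x)\le z\sqrt{2/\min(x,\ell+1-x)}.$$
It follows that $\|\phi_+\|^2\le4z^2(1+\log\ell)$ and $\sum|\phi|=2\sum\phi_+\le12z\sqrt\ell$.

For the negative part, assume by symmetry that $x\le(\ell+1)/2$. There are at least $\ell/4$ integers $t$ with $0\le t\le(\ell-x)/2$. Summing $\phi(x)\ge2\phi(x+t)-\phi(x+2t)$ over them gives
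$$\phi_-(x)\le\frac{12}\ell\sum|\phi|\le\frac{144z}{\sqrt\ell}.$$
Thus $\|\phi_-\|\le144z$, which proves (i).

(ii) We first show that $\langle\phi_i,\phi_j\rangle\ge0$. On one interval of the partition, either $\phi_i=0$ or $\{\phi_i<0\}$ is a nonempty subinterval $I'$. In the latter case, let $g$ be the affine function agreeing with $\phi_j$ at the endpoints of $I'$, or a supporting line if $I'$ is one point. By convexity, $\phi_j-g\le0$ on $I'$ and $\phi_j-g\ge0$ elsewhere on the interval. Since $\phi_i$ is orthogonal to $g$, the interval contributes $\sum\phi_i(\phi_j-g)\ge0$.

Now put $t=4\sqrt d\,\|\bar\phi\|$ and suppose that $G=\{i:\|\phi_i\|>t\}$ is nonempty. The Gram matrix of the vectors $v_i=\phi_i/\|\phi_i\|$, $i\in G$, has entries in $[0,1]$, trace $|G|$ and rank at most $d$. Hence
$$k^2\|\bar\phi\|^2\ge\sum_{i,j\in G}\langle\phi_i,\phi_j\rangle>t^2\sum_{i,j\in G}\langle v_i,v_j\rangle^2\ge\frac{t^2|G|^2}d=16|G|^2\|\bar\phi\|^2.$$
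This gives $|G|<k/4$. □

**Lemma A.1.** *If $f$ satisfies Assumption 3.1, then some partition of $[n]$ into at most $2mL$ intervals has $\|(1-\Pi)f\|^2\lesssim\sqrt m$.*

*Proof.* For $b=1,2,4,\dots$, group the points $\tau\in[b,2b)\cap[n]$ by the pair
$$\big(\lfloor m(\tau-b)/b\rfloor,\ \lfloor mb^{1+\rho}(f(\tau)-f(\tau+1))\rfloor\big).$$
The two coordinates are monotone and take at most $m$ and $m+1$ values. So each of the at most $L$ blocks splits into at most $2m$ intervals. On each interval, $\tau$ varies by at most $b/m$ and the slope by at most $b^{-1-\rho}/m$. Hence $f$ is within $b^{-\rho}m^{-2}$ of an affine function there. The total squared error is at most $\sum_bb^{1-2\rho}m^{-4}\lesssim n^{1-2\rho}m^{-4}\le\sqrt m$. □

*Proof of Proposition 4.3.* We condition on $A$, and write $\xi,\xi',\xi''$ for the noise in the three copies.

*The partition fits the average.* The average curve $\bar f$ satisfies Assumption 3.1. Let $g^*$ be its approximation from Lemma A.1, and let $\widehat g=\Pi\bar Y''$. Since $\|\bar Y''-\widehat g\|\le\|\bar Y''-g^*\|$, we have $\|\widehat g-g^*\|^2\le2\langle\bar Y''-g^*,\widehat g-g^*\rangle$.

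The vector $\widehat g-g^*$ belongs to one of at most $n^{2mL}$ fixed subspaces $U$, each of dimension at most $8mL$. Therefore
$$\|\bar\phi\|\le\|\bar f-\widehat g\|\le3\|\bar f-g^*\|+2\max_U\|P_U\bar\xi''\|.$$
The entries of $\bar\xi''$ have variance $M/k$. By (3) and a union bound, with probability at least $1-e^{-u}$,
$$\|\bar\phi\|^2\lesssim\sqrt m+L^3m/k+Lu.\tag{4}$$

*The statistics concentrate.* We now also condition on $Y''$, which fixes $\Pi$ and $Q$. For $P\in\{\Pi,Q\}$,
$$\langle PY_a,PY_a'\rangle-\|Pf_a\|^2=\langle Pf_a,\xi_a+\xi_a'\rangle+\sum_{i,j}a_ia_j\langle P\xi_i,P\xi_j'\rangle.$$
By (3), except with probability $(K+4K^2)e^{-u}$, the following bounds hold for all $i,j$:

- the projection of $\xi_i+\xi_i'$ onto the space $PV$ has squared norm at most $2M(2d+3u)$;
- $|\langle P\xi_i,P\xi_j'\rangle|\le M(4L\sqrt{mu}+u)$.

Using $xy\le(x^2+y^2)/2$, we obtain simultaneously for all $a\in\mathbb R^A$
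$$\big|\langle PY_a,PY_a'\rangle-\|Pf_a\|^2\big|\le\tfrac12\|Pf_a\|^2+\|a\|_1^2\,\zeta,\qquad\zeta\lesssim L^2(\sqrt{mu}+u).\tag{5}$$

*The partition fits every arm of $B$.* Let $i\in B$. The set $F\cup\{i\}$ has more than $k/4$ elements. By Lemma 4.2(ii), it contains an arm $j$ with $\|\phi_j\|^2\le16d\|\bar\phi\|^2$. By (5), the choice of $F$ and Lemma 4.2(i),
$$\tfrac12\|Qf_i\|^2-\zeta\le\langle QY_i,QY_i'\rangle\le\langle QY_j,QY_j'\rangle\le24d\|\bar\phi\|^2+\zeta.$$
Another use of Lemma 4.2(i) gives $\|\phi_i\|^2\lesssim L(\|\bar\phi\|^2+\zeta)$.

*The relations.* Take $q_0=(d+1)^2\zeta$, and let $a\in\mathbb R^B$ with $\|a\|_1\le d+1$. By (5), $f_a=0$ implies $q(a)\le q_0$, and $q(a)\le q_0$ implies $\|\Pi f_a\|^2\le4q_0$. Moreover,
$$\|f_a\|\le\|\Pi f_a\|+(d+1)\max_{i\in B}\|\phi_i\|.$$
Together with (4), this gives the stated $\alpha$.

*The anchors.* For $\tau\le N$, Assumption 3.1 gives $0\le f_j(\tau)-\mu_j\le(1+1/\rho)\tau^{-\rho}$. So the bias of $\widehat\mu_j$ is at most $2(1+1/\rho)N^{-\rho}$. Except with probability $2Ke^{-u}$, its noise is at most $\sqrt{2Mu/N}$ in absolute value for all $j\in[K]$.

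The total failure probability is at most $(1+4K+8K^2)e^{-u}\le11K^2e^{-u}$. □

*Proof of Theorem 4.4.* Put $u=T/(CL^7H_*)$. We may assume $u\ge1$ and $C\ge16d$. Consider a phase and put $j=\lceil k/4\rceil+1$. Since $H_*\ge(k/4)\Delta_j^{-p}$, $H_*\ge\Delta_2^{-p}$ and all gaps are at most one,
$$n\ge\frac{CL^6u}{16}\Delta_j^{-p}\ge d,\qquad nk\ge\frac{CL^6}4\Delta_2^{-1/\rho},\qquad N\ge\frac{CL^6}{4d}\max\big(u\Delta_2^{-p},\Delta_2^{-1/\rho}\big).$$
Suppose the event of Proposition 4.3 holds and $i^*$ is eliminated. Lemma 4.1 and $m\le2n^{2(1-2\rho)/9}$ give
$$\Delta_j^2\lesssim L^4\sqrt u\,n^{-2/p}+\frac{L^4u}n+L^4(nk)^{-(7+4\rho)/9}+N^{-2\rho}+\frac{Lu}N.$$
We substitute the bounds on $n$, $nk$ and $N$, using $8/9<2/p<1$ and $7+4\rho\ge18\rho$. This yields
$$\Delta_j^2\lesssim\big(C^{-8/9}+C^{-1}+C^{-7/9}+C^{-2\rho}+C^{-1}\big)\Delta_j^2.$$
The hidden constant does not depend on $C$, so this is false for large $C$. A union bound over at most $R\le K$ phases finishes the proof. □

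### A.2 SPARSE MODEL

*Proof of Proposition 5.1.* Let $r_0=0$, and let $r_1,\dots,r_{|S|}$ be the exponents in $S$. The Müntz–Legendre polynomial $\Lambda_j(x)$ is the sum of the residues of $x^z\Phi_j(z)$, where
$$\Phi_j(z)=\frac1{z+r_j}\prod_{l=0}^{j-1}\frac{z+1-r_l}{z+r_l}=\frac1z\prod_{l=1}^j\Big(1+\frac{1-r_{l-1}-r_l}{z+r_l}\Big).$$
These polynomials form an orthogonal basis of $V_S$ in $L^2(0,1)$, with $\int_0^1\Lambda_j^2=1/(1-2r_j)$ (Borwein et al., 1994).

The Laplace transform of $t\mapsto\Lambda_j(e^t)$ on $t\ge0$ is $\Phi_j$. Each factor of the last product is the transform of a positive measure, so $\Lambda_j(e^t)$ is nonnegative and nondecreasing. Its limit is $\prod_{l=1}^j(1-r_{l-1})/r_l$.

Put $G_j=\prod_{l=1}^j(1/r_l-1)^2$. Then $(1-2r_j)\Lambda_j(\infty)^2=G_j-G_{j-1}$ for $j\ge1$, and $\Lambda_0=G_0=1$. The Cauchy–Schwarz inequality and telescoping give
$$g(x)^2\le\Gamma_S\int_0^1g^2\qquad(g\in V_S,\ 1\le x\le\infty),\tag{6}$$
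with equality at $x=\infty$ for some $g\ne0$.

For $0\le r<1$, we have $n^{-1}\sum_{\tau\le n}(\tau/n)^{-r}\to1/(1-r)$. The discrete Gram matrices therefore converge to the positive definite Gram matrix in $L^2(0,1)$. Hence there is $n_0$ such that
$$\frac12\int_0^1g^2\le\frac1n\sum_{\tau\le n}g(\tau/n)^2\le2\int_0^1g^2\qquad(g\in V_{[D]},\ n\ge n_0).\tag{7}$$
Applying (6) and (7) to $x\mapsto g(nx)$ proves the claim. □

*Proof of Theorem 5.2.* Write the asserted bound as $K^2D^{2s}e^{-u}$. It is trivial if $u<s$, so assume $u\ge s$. The prefix lengths used by the algorithm are deterministic, are at least $n_0$, and number at most $R+1\le K$. Put $\beta=3\sqrt u$. By (3), except with probability $K^2D^{2s}e^{-u}$, we have $\|P_U\varepsilon_i\|\le\beta$ for all these lengths, all arms $i$ and all $|U|\le2s$.

On this event, take $q_0=(s+2)\beta$ and let $\|a\|_1\le s+2$. If $f_a=0$, then $q(a)\le q_0$. If $q(a)\le q_0$, then $\|f_a\|\le\|P_Sy_a\|+\|P_S\varepsilon_a\|\le2q_0$.

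The fit $\widehat f_j$ of an anchor satisfies
$$\|\widehat f_j-f_j\|_N^2\le2\langle\varepsilon_j,\widehat f_j-f_j\rangle\le2\beta\|\widehat f_j-f_j\|_N.$$
By Proposition 5.1, $|\widehat\mu_j-\mu_j|\le2\beta\sqrt{2\Gamma_{[2s]}/N}$. Moreover, (2) holds with $\gamma=2\Gamma_S$ at the lengths used.

By Lemma 4.1, the elimination of $i^*$ would imply
$$\Delta_{\lceil k/4\rceil+1}^2\le C's^2uR\,\big(k\Gamma_S+s\Gamma_{[2s]}\big)/T$$
for a universal $C'$. Since $k\Delta_{\lceil k/4\rceil+1}^{-2}\le4H$, this is impossible when $c<1/(4C')$. □

### A.3 LOWER BOUNDS

Both proofs use the following observation. The event $\{\widehat i=1,\ T_i\le n\}$ is determined by the random seed, the loss sequences of the other arms, and the first $\lfloor n\rfloor$ losses of arm $i$. If only arm $i$ is changed, it therefore suffices to compare the laws of these $\lfloor n\rfloor$ losses.

**The construction for Theorem 6.1.** Fix a smooth $\psi:\mathbb R\to[-1,1]$, supported in $(0,1)$, equal to $1$ on $[1/8,3/8]$ and to $-1$ on $[5/8,7/8]$. Fix a smooth $\eta:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For an integer $m\ge1$ and a real $n>0$, put
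$$\chi(\tau)=\eta\Big(\log_2\frac\tau{100m}\Big)\,\eta\Big(\log_2\frac{2n}\tau\Big).$$
This function vanishes for $\tau\le100m$ and for $\tau\ge2n$, and equals one for $200m\le\tau\le n$. Given signs $\omega_j$ and $m'\in\{m,2m\}$, define
$$h(\tau)=\sum_{j\in\mathbb Z}\omega_j\psi(m'\log_2\tau-j),\qquad w^\pm=\chi h\pm(1-\chi),\qquad f_0(\tau)=\frac{1+\tau^{-\rho}}4.$$
Note that $|w^\pm|\le1$ and $w^\pm\mp1=\chi\,(h\mp1)$.

**Lemma A.2.** *There is $c_0=c_0(\rho)>0$ such that $f_0+v+bw^\pm$ satisfies Assumption 3.1 for all constants $v,b$ with $|v|+|b|\le1/4$ and $|b|m^2n^\rho\le c_0$.*

*Proof.* The values lie in $[0,1]$. We have $-f_0'=\frac\rho4\tau^{-1-\rho}$ and $f_0''\ge\frac\rho4\tau^{-2-\rho}$. The first two derivatives of $w^\pm$ are $O(m/\tau)$ and $O(m^2/\tau^2)$, and vanish for $\tau\ge2n$. For small $c_0$, the first two derivatives of $bw^\pm$ are therefore bounded in absolute value by $-f_0'$ and $f_0''$, respectively. □

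**Lemma A.3.** *Let $Z$ contain all positive integers up to $100m$. Suppose that each $[j,j+1)$, $j\in\mathbb Z$, has a subinterval $I_j$ of length $1/16$ such that $Z$ contains every integer $\tau$ with $m\log_2\tau\in I_j$. Suppose that $g$ agrees on $Z\cup\{\widetilde T\}$ with an element of $\operatorname{span}(1,\tau^{-\rho})$. Then, for some $\gamma_0=\gamma_0(\rho)$, we have $g(\widetilde T)^2\le\gamma_0\|g\|_t^2/t$ for all integers $2\le t\le\widetilde T$.*

*Proof.* We claim that $z=|Z\cap[t]|\ge\max(2,t/200)$. This is clear for $t\le400m$. For larger $t$, the preimages of at least $2m-1\ge m$ of the $I_j$ lie in $[t/4,t]$. Each has length at least $\frac t4(2^{1/(16m)}-1)\ge t/(100m)>4$, and so contains at least $t/(200m)$ integers. This proves the claim.

Pair the $i$-th element of $Z\cap[t]$ with the $(i+\lfloor z/2\rfloor)$-th, for $i\le\lfloor z/2\rfloor$. This gives at least $t/600$ disjoint pairs $x<y$ with $y-x\ge t/600$. For each pair,
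$$g(\widetilde T)=g(y)+\theta\,\big(g(y)-g(x)\big),\qquad0\le\theta=\frac{y^{-\rho}-\widetilde T^{-\rho}}{x^{-\rho}-y^{-\rho}}\le\theta_0:=\frac1{(601/600)^\rho-1}.$$
Hence $g(\widetilde T)^2\le2(1+\theta_0)^2\big(g(x)^2+g(y)^2\big)$. Summing over the pairs gives the result with $\gamma_0=1200(1+\theta_0)^2$. □

*Proof of Theorem 6.1.* We choose constants $c_1$, $c_2\le c_1/2$ and $c\le c_2/16$ in $(0,1)$, in this order, each sufficiently small in terms of $\rho$. By the hypothesis on $T$, one of the following cases occurs.

*Case 1: $T\le c_1\Delta_2^{-1/\rho}$.* Put $\Delta=\Delta_2$, $m=1$ and $n=T/2$. For $l=1,2$, define $h_l$ and $w_l^\pm$ with $m'=l$ and all $\omega_j=1$. For signs $(\sigma_1,\sigma_2)$, consider the instance
$$f_1=f_0+\Delta+\Delta w_1^{\sigma_1},\qquad f_2=f_0+\Delta w_2^{\sigma_2},\qquad f_j=f_0+\Delta+\Delta_j\quad(j\ge3).$$
Lemma A.2 applies because $\Delta n^\rho\le c_1^\rho$. The curves lie in the span of the four functions $1$, $\tau^{-\rho}$, $\chi(h_1-\sigma_1)$ and $\chi(h_2-\sigma_2)$.

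The pair $(h_1,h_2)$ equals $(1,1)$, $(1,-1)$, $(-1,1)$ and $(-1,-1)$ when the fractional part of $\log_2\tau$ lies in $\frac1{16}[2,3]$, $\frac1{16}[5,6]$, $\frac1{16}[10,11]$ and $\frac1{16}[13,14]$, respectively. Also $\chi(\widetilde T)=0$. So Lemma A.3, applied to the common zeros of the last two functions, gives Assumption 3.2.

Let $P_0,P_1,P_2$ correspond to the signs $(-,+)$, $(+,+)$ and $(-,-)$. All three instances are $\Delta$-separated. Arm 1 is best under $P_0$, and arm 2 is best under $P_1$ and $P_2$.

For $l=1,2$, the instance $P_l$ differs from $P_0$ only in arm $l$. Among its first $T/2$ means, at most 200 differ, each by at most $2\Delta$. The total variation distance between the laws of these losses is thus at most $\Delta\sqrt{200}\le1/8$. Since $\min(T_1,T_2)\le T/2$,
$$P_0(\widehat i=1)\le\sum_{l=1}^2P_0(\widehat i=1,\ T_l\le T/2)\le P_1(\widehat i=1)+P_2(\widehat i=1)+\tfrac14.$$
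Hence one of the three error probabilities is at least $1/4$.

*Case 2: $c_1\Delta_2^{-1/\rho}<T\le c_2H_*/8$.* Let $P_0$ be the instance $f_j=f_0+\Delta_j$, with $\Delta_1=0$. It satisfies both assumptions by Lemmas A.2 and A.3. Some arm $i\ge2$ has $\mathbb E_0T_i\le c_2\Delta_i^{-p}/8$. Put
$$\Delta=\Delta_i,\qquad n=c_2\Delta^{-p},\qquad m'=m=\lceil c_2\Delta^{4-2p}\rceil.$$
Then $2n\le c_1\Delta_2^{-1/\rho}<\widetilde T$, so $\chi(\widetilde T)=0$.

Let $P_\omega$ be obtained from $P_0$ by adding $2\Delta w^-$ to arm $i$. This makes arm $i$ best, and the instance is $\Delta$-separated. Since $p(4+\rho)=9$ and $p\rho<1$,
$$2\Delta m^2n^\rho\le4c_2^\rho\Delta^{1-p\rho}+4c_2^{2+\rho}\le8c_2^\rho,$$
so Lemma A.2 applies. The curves lie in $\operatorname{span}\big(1,\tau^{-\rho},\chi(h+1)\big)$. Whatever the signs, $h=-1$ on a quarter of each unit interval of $m\log_2\tau$. Lemma A.3 therefore gives Assumption 3.2.

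On $\tau\le n$, the change in the means is $v+\sum_j\omega_jv_j$, where
$$v=-2\Delta(1-\chi),\qquad v_j=2\Delta\,\chi\,\psi(m\log_2\tau-j).$$
The $v_j$ have disjoint supports, each with at most $n/m+1$ points. Consequently
$$\|v\|^2\le800m\Delta^2\le1600\Delta,\qquad\sum_j\|v_j\|^4\le16\Delta^4n\Big(\frac nm+1\Big)\le32c_2.$$
Draw the signs independently and uniformly. The $\chi^2$-divergence of the mixture $\mathbb E_\omega\,\mathcal N(\sum_j\omega_jv_j,I)$ from $\mathcal N(0,I)$ equals
$$\mathbb E_{\omega,\omega'}\exp\Big(\sum_j\omega_j\omega_j'\|v_j\|^2\Big)-1=\prod_j\cosh\big(\|v_j\|^2\big)-1\le e^{16c_2}-1.$$
The total variation distance between the laws of the first $\lfloor n\rfloor$ losses of arm $i$, under $P_0$ and under the mixture of the $P_\omega$, is thus at most
$$\tfrac12\|v\|+\tfrac12\sqrt{e^{16c_2}-1}\le\tfrac18.$$
Markov's inequality gives $P_0(T_i>n)\le1/8$. Hence $\mathbb E_\omega P_\omega(\widehat i=1)\ge P_0(\widehat i=1)-1/4$. So either $P_0$ or some $P_\omega$ has error probability at least $3/8$. □

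*Proof of Theorem 6.2.* Let $j\in\{s,2s\}$ and $\Gamma=\Gamma_{[j]}$. Let $g(x)=1+\sum_{l\le j}c_lx^{-\rho_l}$ minimize $\int_0^1g^2$. By (6), the minimum is $1/\Gamma$.

The minimizer is orthogonal to each $x^{-\rho_l}$, $l\le j$. Hence the rational function
$$\int_0^1g(x)x^{z-1}dx=\frac1z+\sum_{l\le j}\frac{c_l}{z-\rho_l}$$
vanishes at the $j$ points $1-\rho_l>1/2$. Its numerator has degree at most $j$, so it has no zero in $[0,1/2]$. The residues $1,c_1,\dots,c_j$ therefore alternate in sign. Write $g=1+g^+-g^-$ by separating the positive and negative coefficients. When $j=2s$, each of $g^+$ and $g^-$ has exactly $s$ terms.

Put $u=\log(1/(4\delta))$ and $n_i=\lfloor\Gamma u/(10\Delta_i^2)\rfloor$, and choose a set $I\subseteq\{2,\dots,K\}$. The base instance $P_0$ has $f_1=1/2$ and, for $i\ge2$,
$$f_i(\tau)=\tfrac12+\Delta_i+2\Delta_i\,g^+(\tau/n_i)\,\mathbb 1\{i\in I\}.$$
For $i\in I$, the instance $P_i$ replaces this curve by $\frac12-\Delta_i+2\Delta_i\,g^-(\tau/n_i)$, which makes arm $i$ best.

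All these instances are $\Delta$-separated and have nonnegative coefficients. Since $\rho_l<1/2$, we have $\Delta_in_i^{\rho_l}\to0$ as $\Delta_i\to0$. Thus, for small gaps, all values lie in $[0,1]$ and $n_i\ge n_0$.

The two versions of arm $i$ differ by $2\Delta_ig(\tau/n_i)$. By (7), the KL divergence between the laws of their first $n_i$ losses is at most $4\Delta_i^2n_i/\Gamma\le2u/5$.

Suppose that $\mathbb E_0T_i<n_i/4$. Then the event $\{\widehat i=1,\ T_i\le n_i\}$ has probability at least $1/2$ under $P_0$, and at most $\delta$ under $P_i$. By data processing, the divergence is at least $\frac12\log(1/\delta)-\log2=u/2$, a contradiction. Therefore
$$T\ge\sum_{i\in I}\frac{n_i}4\ge\frac{\Gamma u}{80}\sum_{i\in I}\Delta_i^{-2}.$$

It remains to choose $j$ and $I$.

- If $j=s$ and $I=\{2,\dots,K\}$, all curves lie in $V_{[s]}$. This gives the term $\Gamma_{[s]}H$.
- If $j=2s$ and $I=\{2\}$, only one arm is nonconstant, and it has $s$ decaying terms. This gives the term $\Gamma_{[2s]}\Delta_2^{-2}$.
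- If $j=2s$ and $I=\{2,\dots,K\}$, each arm has its own support of size at most $s$. This gives the last assertion. □
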